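\documentclass[11pt]{article}
\usepackage{fullpage,times,booktabs,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Malicious Users in Multi-Armed Bandits with Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$-armed bandits under pure $\eps$-differential privacy in the distributed model, where the server sees only a secure sum of each batch of messages. The known algorithm for this model matches the regret of a trusted server, but one dishonest message can make its regret linear. We determine the minimax regret, up to a factor of $\log T$, when $C$ users may send arbitrary messages and privacy must survive the collusion of $H$ users with the server. For $H=0$ it is the minimum of $T$ and
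\[
\sqrt{KT}+K/\eps+KC+\sqrt{KC}/\eps+C\sqrt{K/\eps}.
\]
For fixed $K$ and large $C$, a malicious user therefore costs $1/\sqrt{\eps}$, the geometric mean of her cost in the central and local models. For $H=C$ there is a further term $\min\{C^2,KC/\eps\}$. The upper bound rests on a protocol that lets the server verify both the inputs and the privacy noise with one call to an unmodified secure sum, and with no computational assumption.
\end{abstract}

\section{Introduction}
A multi-armed bandit (MAB) algorithm learns from the feedback of its users, and this feedback is often sensitive. Differential privacy (DP) \cite{DMNS06} limits what can be inferred about any one user, at a cost that depends on who is trusted. In the \emph{central model}, the server sees raw rewards, and pure $\eps$-DP adds $O(K\log T/\eps)$ to the regret \cite{SS19}. In the \emph{local model}, every message must be private by itself, and the gap-dependent regret is multiplied by $1/\eps^2$ \cite{RZLS20}.

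The \emph{distributed model} places a secure shuffler \cite{TKMS21} or a secure aggregation (SecAgg) function \cite{BIK17} between the users and the server. Chowdhury and Zhou \cite{CZ23} showed that SecAgg, which reveals only a modular sum of each batch of messages, suffices for the central regret under pure DP. Their guarantee assumes that every user follows the protocol. A user who adds a large number to her message moves the estimated mean of her batch by a constant, and this can eliminate the best arm permanently.

The difficulty is not confined to one algorithm. A user who sends a uniformly random group element makes the sum uniform, whatever the protocol. She erases the entire batch, and SecAgg hides who she is. This attack has no counterpart in the central, local or shuffle models, where honest messages always arrive. Small batches limit the damage, but they move the protocol toward the local model, where one malicious user outweighs $1/\eps$ honest ones \cite{CSU21}. We are led to ask:
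\begin{center}
\emph{How much regret must a private bandit algorithm pay for each malicious user\\ when the server sees only secure sums?}
\end{center}

\begin{table}[t]
\centering
\caption{Minimax regret under pure DP with $C$ malicious users, up to logarithmic factors and capped at $T$. Here $H$ is the number of colluding users that privacy must tolerate. The first two rows are benchmarks, attained by widening the confidence intervals of known algorithms.}
\label{tab:summary}
\smallskip
\begin{tabular}{lll}
\toprule
Trust Model & Minimax Regret & \\
\midrule
Central & $R_0:=\sqrt{KT}+K/\eps+KC$ & cf.\ \cite{SS19,WZTW23}\\
Local & $\sqrt{KT}/\eps+KC/\eps$ & cf.\ \cite{CSU21,ZZ24}\\
SecAgg, $C=H=0$ & $\sqrt{KT}+K/\eps$ & \cite{CZ23}\\
SecAgg, $H=0$ & $R_0+\sqrt{KC}/\eps+C\sqrt{K/\eps}$ & Thms.~\ref{thm:upper}, \ref{thm:lower}\\
SecAgg, $H=C$ & $R_0+\sqrt{KC}/\eps+\min\{C^2,KC/\eps\}$ & Thms.~\ref{thm:upper}, \ref{thm:lower}\\
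\bottomrule
\end{tabular}
\end{table}

\textbf{Our contributions.} We answer this question up to a factor of $\log T$, for every number of malicious users and every collusion threshold (see Table~\ref{tab:summary}).

\textbf{1.} We build a verifiable private counter from a single secure sum. The server sends each user a private seed together with her arm. A malicious minority can make the server reject the batch. Otherwise it can do little more than misreport its own rewards within $[0,1]$, and in particular it cannot freely choose its share of the noise. Pure DP holds even if the seeds are generated dishonestly.

\textbf{2.} We combine this counter with successive elimination, choosing the batch size to balance the cost of erased batches against that of batches with a malicious majority (Theorem~\ref{thm:upper}). With no malicious or colluding users, the bound reduces to the optimal one of \cite{CZ23}.

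\textbf{3.} We show that every term of the resulting minimax bound is necessary, for all groups, randomizers and adaptive batch sizes (Theorem~\ref{thm:lower}).

\textbf{Related work.} The closest works are \cite{CZ23}, whose model we extend, and \cite{CSU21}, whose attack on local protocols is one ingredient of our lower bound. Appendix~\ref{app:related} discusses other work and credits the cryptographic ideas used in the protocol.

\section{Preliminaries}
\textbf{Learning Model and Regret.} There are $K\ge2$ arms and $T\ge K$ users, each of whom appears once. User $i$ is assigned an arm $a_i$ and receives an independent reward in $[0,1]$ with mean $\mu_{a_i}$. We write $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$ and $\Reg(T)=\sum_{i\le T}\Delta_{a_i}$. Throughout, $\eps\in(0,1]$, and the integers $C,H\ge0$ are known to the server. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\textbf{Distributed Differential Privacy.} Users are served in consecutive batches. Using its own coins and the earlier sums, the server announces the size of the next batch, a finite abelian group $G$, and an arm and a randomizer for each user. It may also send each user a private \emph{seed}. Each user applies her randomizer, with independent coins, to her reward and her seed. The result is a message in $G$, and the server observes only the sum of the messages.

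A mechanism is $\eps$-DP if changing one reward changes the probability of any event by a factor of at most $e^\eps$.

\begin{definition}[Distributed DP with Collusion]
An algorithm is \emph{$\eps$-DP against $H$ users} if, for every batch, all seeds the server may issue, and every set $\cC$ of at most $H$ users in the batch, the sum of the messages of the users outside $\cC$ is an $\eps$-DP function of their rewards.
\end{definition}

By post-processing and parallel composition, the joint view of the server and any $H$ users is then $\eps$-DP, whatever those users send. The case $H=0$ is the requirement of \cite{CZ23}. When $H\ge T$, each message must be locally private.

\textbf{Malicious Users.} The adversary knows the algorithm, the instance and all earlier batches. After a batch is announced, it chooses which of its users to corrupt. It then learns their seeds and rewards and replaces their messages. It does not see the server's coins for this batch, or the seeds, rewards and coins of the other users. It corrupts at most $C$ users in total.

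Thus $C$ governs the regret guarantee and $H$ governs the privacy guarantee. Taking $H=C$ protects the honest users' privacy against the malicious users as well.

\section{A Generic Algorithm for Private Bandits with Malicious Users}

\subsection{Successive Elimination with Repeated Batches}\label{sec:alg}
Algorithm~\ref{alg:se} runs in epochs of accuracy $\beta=\frac12,\frac14,\dots$. Its basic measurement is a \emph{probe}, a group of $\ell$ users who pull the same arm. A batch of $n$ users carries up to $n/\ell$ probes. If all users are honest, a probe of an arm with mean $\mu$ returns
\begin{equation}\label{eq:ideal}
S=g\cdot\mathbf{Bin}(\ell,\mu)+\mathbf{Bin}(N,1/2) \pmod p,
\end{equation}
with independent binomials. Writing $\omega=2\pi g/p$, we have
\begin{equation}\label{eq:phi}
\E\, e^{2\pi\ii S/p}=\varphi(\mu):=\Big(\frac{1+e^{2\pi\ii/p}}2\Big)^{N}\big(1-\mu+\mu e^{\ii\omega}\big)^{\ell}.
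\end{equation}
The server estimates $\mu$ by inverting $\varphi$ near its previous estimate. When $H$ is so large that aggregation is too expensive, the first epochs use randomized response instead.

The global parameters are $L=\log(2T)$ and
\[
D=\min\{T,(C+1)H\},\quad
\Lambda=\frac{KC+\sqrt{KDL}}{\eps},\quad
\beta_*=\min\Big\{1,\frac\Lambda D\Big\},\quad
w=\sqrt{\frac{KL/\eps^2+KC/\eps}{KL+C}},
\]
where $\beta_*=1$ if $D=0$. Note that $w\ge1$. An epoch with $\beta\le\beta_*$ uses the following parameters, where $c_1$ is a sufficiently large absolute constant.
\begin{itemize}
\item $\ell$ is the smallest odd integer with $\ell\ge\min\{w/\beta,1/\eps^2\}$, and $n=2t+1$ is the smallest odd multiple of $\ell$ with $t\ge H$.
\item With $\omega_0=\min\{\eps,\ell^{-1/2},1/(8\ell\beta)\}$, let $p$ be the smallest prime with $p\ge\max\{\sqrt n,2\pi/\omega_0\}$, and let $g=\lfloor\omega_0p/(2\pi)\rfloor$. Then $p$ is odd, $g\ge1$ and $\omega_0/2\le\omega\le\omega_0$.
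\item $N=n\lceil2p^2/n\rceil$, so that $2p^2\le N\le3p^2$.
\item $J=\big\lceil c_1\big(\frac{L}{(\ell\omega\beta)^2}+\frac{C}{\ell\beta}+\frac{C}{\ell^2\omega\beta}\big)\big\rceil$.
\end{itemize}

\begin{algorithm}[t]
\caption{Successive Elimination with Repeated Batches}\label{alg:se}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} active set $\Phi=[K]$ and estimates $\hat\mu_a=1/2$. Stop as soon as $T$ users have been served.
\FOR{$\beta=1/2,1/4,1/8,\dots$}
\IF{$\beta>\beta_*$}
\STATE Give each $a\in\Phi$ to $\lceil c_1(L/(\eps\beta)^2+C/(\eps\beta))\rceil$ users, in batches of size one.
\STATE A user with reward $x$ draws a sign with mean $2x-1$, flips it with probability $1/(1+e^\eps)$, and sends it as one bit.
\STATE Set $\hat\mu_a=\frac12+\frac{\bar y_a}{2\tanh(\eps/2)}$, clipped to $[0,1]$, where $\bar y_a$ is the average sign received for arm $a$.
\ELSE
\STATE Schedule $J$ probes for each $a\in\Phi$ and pack them into batches of $n$ users. Fill the last batch with \emph{spare} users, who pull any active arm.
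\STATE Run the protocol of Section~\ref{sec:protocol} on each batch. If it rejects, repeat the batch with new users.
\STATE Let $\bar Z_a$ be the average of $e^{2\pi\ii S/p}$ over the $J$ accepted probes of arm $a$.
\STATE Replace $\hat\mu_a$ by a minimizer of $|\varphi(\mu)-\bar Z_a|$ over $\mu\in[0,1]\cap[\hat\mu_a-2\beta,\hat\mu_a+2\beta]$.
\ENDIF
\STATE Remove from $\Phi$ every arm with $\hat\mu_a<\max_{a'\in\Phi}\hat\mu_{a'}-2\beta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Distributed DP Protocol via Verified Signs}\label{sec:protocol}
Let $\F$ be the smallest field of characteristic $p$ with more than $\max\{n,T^2\}$ elements. All random choices below are independent and are made afresh in every batch.

\textbf{Users' values.} Each user in a probe draws a \emph{data sign} $s_j\in\{\pm1\}$, equal to $+1$ with probability given by her reward. For each probe, each of the $n$ users also draws $N/n$ uniform \emph{noise signs} $s_j$. With each noise sign she draws uniform $\gamma_j,\eta_j,\xi_j\in\F$. Let $\mathcal D_k$ and $\mathcal N_k$ index the data signs and noise signs of probe $k$. Let $m$ be the vector of all these values, so that $m_j=s_j$ on sign coordinates. The owner of each coordinate $m_j$ draws a uniform mask $\rho_j\in\F$.

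\textbf{Server's keys.} The server draws a uniform key $\alpha\in\F$, and a uniform key $r_j\in\{\pm1\}$ for each noise sign. For each noise sign $j$ and each probe $k$, define the linear forms
\[
f_j(m)=\xi_j+r_j(s_j+\eta_j),\qquad
f'_j(m)=\eta_j+r_j\gamma_j,\qquad
F_k(m)=g\sum_{j\in\mathcal D_k}s_j+\sum_{j\in\mathcal N_k}(\gamma_j-\xi_j).
\]
For every vector $m$ and all $r_j\in\F$, they satisfy
\begin{equation}\label{eq:identity}
F_k(m)+\sum_{j\in\mathcal N_k}\big(f_j(m)-r_jf'_j(m)\big)
=g\sum_{j\in\mathcal D_k}s_j+\sum_{j\in\mathcal N_k}\big(r_js_j+(1-r_j^2)\gamma_j\big).
\end{equation}

\textbf{Items.} The server is to learn the following field elements, which we call \emph{items}:
\begin{align*}
U_j&=\rho_j+\alpha m_j &&\text{for every coordinate } j,\\
V_j&=\rho_j^2+2\alpha\rho_jm_j &&\text{for every sign coordinate } j,\\
X_f&=f(m),\quad W_f=f(\rho) &&\text{for each of the forms } f=f_j,f'_j,F_k.
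\end{align*}
The items of $F_k$ involve no key. Each is a sum of the users' contributions and gets one coordinate of the secure sum. Every other item equals $\sum_i(A_i+\kappa B_i)$, where $\kappa$ is a single key and user $i$ knows $A_i$ and $B_i$. It gets a block of $2n$ coordinates $(y_u,z_u)_{u\in[n]}$, filled as follows.

\textbf{Randomizer.} Fix distinct nonzero $\zeta_1,\dots,\zeta_n\in\F$. Let $\lambda_1,\dots,\lambda_n$ be the interpolation weights with $P(0)=\sum_u\lambda_uP(\zeta_u)$ whenever $\deg P\le2t$. For each key $\kappa$, the server draws a uniform polynomial $Q_\kappa$ of degree at most $t$ with $Q_\kappa(0)=\kappa$. The seed of user $i$ lists $Q_\kappa(\zeta_i)$ for all keys.

For an item with key $\kappa$, user $i$ draws a uniform polynomial $P_i$ of degree at most $t$ with $P_i(0)=B_i$, a uniform vector $(z_{iu})_{u\in[n]}$ with sum $A_i$, and a uniform $v_i\in\F$. Her block has $u$-th pair
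\[
\big(P_i(\zeta_u),\,z_{iu}\big)+\mathbf 1\{u=i\}\cdot\big(v_i,\,-\lambda_iQ_\kappa(\zeta_i)v_i\big).
\]

\textbf{Analyzer.} From the summed block, the server decodes the item as
\begin{equation}\label{eq:decode}
\sum\nolimits_{u}\big(\lambda_uQ_\kappa(\zeta_u)y_u+z_u\big).
\end{equation}
This map is linear. It sends the block of an honest user $i$ to $A_i+\kappa B_i$, because $v_i$ cancels and $\deg(Q_\kappa P_i)\le2t$. The server checks that
\begin{equation}\label{eq:checks}
U_j^2=V_j+\alpha^2\quad\text{for every sign coordinate } j,\qquad
f(U)=W_f+\alpha X_f\quad\text{for every form } f,
\end{equation}
and computes
\[
Y_k=X_{F_k}+\sum_{j\in\mathcal N_k}\big(X_{f_j}-r_jX_{f'_j}\big),\qquad S_k=(Y_k+g\ell+N)/2.
\]
It \emph{accepts} if all checks hold and every $S_k$ lies in the prime field $\F_p$. By \eqref{eq:identity}, an honest batch is always accepted, and its outputs $S_k$ are independent with law \eqref{eq:ideal}.

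\section{Achieving Pure DP and Robustness in the Distributed Model}\label{sec:upper}
Recall that $D=\min\{T,(C+1)H\}$. For $x\ge1$, define
\[
\Gamma(x)=\frac{Kx}{\eps}+KC+\frac{\sqrt{KCx}}{\eps}+C\sqrt{\frac K\eps}
+\min\Big\{D,\ \frac{KC+\sqrt{KDx}}{\eps}\Big\}.
\]
The following theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}[Robust Pure DP via SecAgg]\label{thm:upper}
Algorithm~\ref{alg:se} is $\eps$-DP against $H$ users. For every instance and every adversary that corrupts at most $C$ users,
\[
\E[\Reg(T)]=O\bigg(\min\Big\{\sum_{a:\Delta_a>0}\frac{L}{\Delta_a},\ \sqrt{KTL}\Big\}+\Gamma(L)\bigg),\qquad L=\log(2T).
\]
\end{theorem}

\textbf{A few malicious users cost no more than in the central model.} If $H\le C\le K$, then $\Gamma(L)=O(KL/\eps+KC)$. The trusted server can therefore be removed at no cost in this range, although each malicious user is able to erase a batch.

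\textbf{Communication bits.} We have $n=O(H+\eps^{-2})$ and $p=O(n+1/\eps)$. Messages and seeds thus have $\mathrm{poly}(H+1,1/\eps)\cdot\log T$ bits. This is more than in \cite{CZ23}, and we have not tried to minimize it.

\begin{remark}[Stronger Privacy]
The proof gives more than the definition asks. An aggregated batch is $\eps$-DP against any minority of its users, even when $H=0$. This holds for arbitrary seeds, so users need not trust the server to generate its keys correctly.
\end{remark}

\section{Matching Lower Bounds in the Distributed Model}\label{sec:lower}
The next theorem, proved in Appendix~\ref{app:lower}, places no restriction on message length or computation.

\begin{theorem}[Lower Bound for SecAgg]\label{thm:lower}
For every algorithm that is $\eps$-DP against $H$ users, there are a Bernoulli instance and an adversary corrupting at most $C$ users such that
\[
\E[\Reg(T)]=\Omega\big(\min\{T,\ \sqrt{KT}+\Gamma(1)\}\big).
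\]
\end{theorem}

Since $\Gamma(L)\le L\,\Gamma(1)$ and $\Reg(T)\le T$, the two theorems determine the minimax regret up to a factor $O(\log T)$. We spell out two cases for $K=2$, omitting logarithms and the cap at $T$.

\textbf{A square-root law without collusion.} For $H=0$, the malicious users add $\sqrt C/\eps+C/\sqrt\eps$ to the regret. Once $C\ge1/\eps$, each costs $1/\sqrt\eps$, compared with $1$ in the central model and $1/\eps$ in the local model. For long horizons, the fraction of malicious users at which learning breaks down is accordingly of order $\sqrt\eps$.

\textbf{Three regimes with collusion.} For $H=C$, the added regret is $\sqrt C/\eps$ when $C\le\eps^{-2/3}$, then $C^2$ until $C=1/\eps$, and $C/\eps$ beyond that. The quadratic regime arises because a batch needs more than $C$ users to improve on local privacy, and the adversary can erase $C$ such batches.

\section{Key Techniques: Overview}
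The analysis of the protocol is contained in two lemmas, both proved in Appendix~\ref{app:protocol}.

\textbf{Privacy.} Each summed block is uniform subject to its decoded value, and the items can be simulated from the values $Y_k$. A dishonest server might try to remove the noise by using $r_j=0$. The term $(1-r_j^2)\gamma_j$ in \eqref{eq:identity} prevents this: an invalid key makes $Y_k$ uniform.

\begin{lemma}[Privacy of a Batch]\label{lem:privacy}
For arbitrary seeds and any set $\cC$ of at most $t$ users, the sum of the messages of the users outside $\cC$ is $\eps$-DP.
\end{lemma}

\textbf{Verification.} A minority knows nothing about the keys, and can only add to each item an affine function of its key. The checks \eqref{eq:checks} then force it to submit valid signs, after which the keys $r_j$ randomize its noise signs. The one remaining attack is to guess some keys $r_j$ and cause a rejection if a guess is wrong.

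For a batch with at most $t$ corrupted users, let $\cG$ consist of the past, the adversary's view and messages, and the seeds of exactly $t$ users including all corrupted ones.

\begin{lemma}[Verification of a Batch]\label{lem:verify}
Given $\cG$, the keys and the honest users' values are independent and have their original laws. Moreover, there are an event $\cE$ and a set $\Psi$ of noise signs, both specified by $\cG$, with the following properties.
\begin{enumerate}
\item[(i)] The batch is accepted on $\cE$. The conditional probability that it is accepted and $\cE$ fails is at most $3/|\F|$.
\item[(ii)] Either $\cE$ is empty, or it is the event that the keys $r_j$, $j\in\Psi$, take prescribed values.
\item[(iii)] On $\cE$, we have $S_k=g\cdot\#\{j\in\mathcal D_k:s'_j=1\}+\#\{j\in\mathcal N_k:r_js'_j=1\}$ modulo $p$. Here $s'_j=s_j$ if the owner of $j$ is honest, and otherwise $s'_j\in\{\pm1\}$ is determined by $\cG$.
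\end{enumerate}
If no user is corrupted, then $\cE$ is certain and $\Psi$ is empty.
\end{lemma}

\textbf{Regret.} To see where $C\sqrt{K/\eps}$ comes from, consider constant gaps and batches of size $n\le1/\eps$. By erasing batches, the adversary wastes $Cn$ pulls. Alternatively, it can take over about $C/n$ batches. Privacy limits the bias of an honest batch to about $n\eps$, so outweighing these takes $C/(n^2\eps)$ batches per arm, or $KC/(n\eps)$ pulls in all. The two costs balance at $n=\sqrt{K/\eps}$. Lemma~\ref{lem:verify} shows that there is no cheaper way to take over a batch.

\section{Conclusion}
We have determined, up to a logarithmic factor, the minimax regret of private bandits with secure aggregation and malicious users. The lower bound concerns the model of \cite{CZ23}, in which each user contributes to one black-box sum. It does not apply to interactive protocols that identify and remove cheaters. The upper bound uses private seeds and polynomially long messages. We do not know whether either is necessary.

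\begin{thebibliography}{WZTW23}\small
\bibitem[BGL+23]{BGL23} J. Bell, A. Gasc\'on, T. Lepoint, B. Li, S. Meiklejohn, M. Raykova, C. Yun. ACORN: Input validation for secure aggregation. USENIX Security, 2023.
\bibitem[BGW88]{BGW88} M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC, 1988.
\bibitem[BIK+17]{BIK17} K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.
\bibitem[BLKS21]{BLKS21} I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS, 2021.
\bibitem[CB17]{CB17} H. Corrigan-Gibbs, D. Boneh. Prio: Private, robust, and scalable computation of aggregate statistics. NSDI, 2017.
\bibitem[CSU21]{CSU21} A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE S\&P, 2021. arXiv:1909.09630.
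\bibitem[CZ22]{CZ22} A. Cheu, M. Zhilyaev. Differentially private histograms in the shuffle model from fake users. IEEE S\&P, 2022. arXiv:2104.02739.
\bibitem[CZ23]{CZ23} S. R. Chowdhury, X. Zhou. Distributed differential privacy in multi-armed bandits. ICLR, 2023. arXiv:2206.05772.
\bibitem[DIO21]{DIO21} S. Dittmer, Y. Ishai, R. Ostrovsky. Line-point zero knowledge and its applications. ITC, 2021.
\bibitem[DKM+06]{DKM06} C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT, 2006.
\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem[GIKM98]{GIKM98} Y. Gertner, Y. Ishai, E. Kushilevitz, T. Malkin. Protecting data privacy in private information retrieval schemes. STOC, 1998.
\bibitem[GIP+14]{GIP14} D. Genkin, Y. Ishai, M. Prabhakaran, A. Sahai, E. Tromer. Circuits resilient to additive attacks with applications to secure computation. STOC, 2014.
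\bibitem[HIKR23]{HIKR23} S. Halevi, Y. Ishai, E. Kushilevitz, T. Rabin. Additive randomized encodings and their applications. CRYPTO, 2023.
\bibitem[Kit95]{Kit95} A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
\bibitem[LMP18]{LMP18} T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
\bibitem[RZLS20]{RZLS20} W. Ren, X. Zhou, J. Liu, N. Shroff. Multi-armed bandits with local differential privacy. arXiv:2007.03121, 2020.
\bibitem[Sha79]{Sha79} A. Shamir. How to share a secret. Communications of the ACM, 1979.
\bibitem[SS19]{SS19} T. Sajed, O. Sheffet. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. ICML, 2019.
\bibitem[TKMS21]{TKMS21} J. Tenenbaum, H. Kaplan, Y. Mansour, U. Stemmer. Differentially private multi-armed bandits in the shuffle model. NeurIPS, 2021.
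\bibitem[WLH+26]{WLH26} S. Wang, Q. Luo, Y. Hu, et al. Defense against poisoning attacks under shuffle-DP. arXiv:2605.00625, 2026.
\bibitem[WMC+26]{WMC26} F. Wang, J. Mao, Y. Cao, W. Song, C. Chen, K.-L. Ong. Verifiable differential privacy for secure aggregation in malicious settings. arXiv:2612.01647, 2026.
\bibitem[WZTW23]{WZTW23} Y. Wu, X. Zhou, Y. Tao, D. Wang. On private and robust bandits. NeurIPS, 2023. arXiv:2302.02526.
\bibitem[YSWW21]{YSWW21} K. Yang, P. Sarkar, C. Weng, X. Wang. QuickSilver: Efficient and affordable zero-knowledge proofs for circuits and polynomials over any field. CCS, 2021.
\bibitem[ZZ24]{ZZ24} X. Zhou, W. Zhang. Locally private and robust multi-armed bandits. NeurIPS, 2024.
\end{thebibliography}

\appendix
\section{Other Related Work}\label{app:related}
\textbf{Multi-Armed Bandits.} Bandits with a corruption budget were introduced in \cite{LMP18}. Our adversary sees the arm before corrupting, as in \cite{BLKS21}. Private bandits with Huber contamination are studied in \cite{WZTW23} for the central model and in \cite{ZZ24} for the local model. In these works a corruption affects one observation, whereas under SecAgg it affects a batch.

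\textbf{Manipulation of Private Protocols.} The influence of malicious users is analyzed in \cite{CSU21} for the local model and in \cite{CZ22,WLH26} for the shuffle model. Aggregation systems can validate inputs or noise by using several servers \cite{CB17,WMC26}, or by building computational zero-knowledge proofs into the aggregator \cite{BGL23}. Our protocol has one server and treats the sum as a black box. Computing other functions through such a sum is the subject of additive randomized encodings \cite{HIKR23}.

\textbf{Sources of Our Tools.} The decoding rule \eqref{eq:decode} multiplies Shamir sharings \cite{Sha79,BGW88}. That tampering with such a multiplication amounts to an additive attack is an idea of \cite{GIP14}. The checks \eqref{eq:checks} follow line-point zero knowledge \cite{DIO21,YSWW21}, and the term $(1-r_j^2)\gamma_j$ is a conditional disclosure of secrets \cite{GIKM98}. Generating binomial noise by flipping verified bits with outside coins goes back to \cite{DKM06}. Refining an estimate through complex phases is familiar from \cite{Kit95}. Our protocol fits these ingredients into one secure sum while keeping pure DP.

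\section{Analysis of the Protocol in Section~\ref{sec:protocol}}\label{app:protocol}

\subsection{Proof of Lemma~\ref{lem:privacy}}
\begin{proof}
Fix the seeds and a user $i_0\notin\cC$ whose reward is changed. We may assume that she belongs to a probe. Enlarge $\cC$ to exactly $t$ users, still excluding $i_0$. This is harmless, since adding back the independent messages of the extra users is post-processing. Call the remaining $t+1$ users honest.

For each key, the $t+1$ honest seed values lie on a unique polynomial $Q_\kappa$ of degree at most $t$. Define the key to be $Q_\kappa(0)$. The keys $\alpha$ and $r_j$ are now arbitrary fixed elements of $\F$. Set $m$ and $\rho$ to zero on the coordinates owned by $\cC$, and define the items accordingly.

\underline{From messages to items}: Fix $(m,\rho)$ and consider the honest sum $(y_u,z_u)_u$ of one block. The values of $\sum_iP_i$ at the $t$ points $\zeta_u$, $u\in\cC$, are uniform and independent. Every other $y_u$ contains its own uniform summand $v_u$. Hence $y$ is uniform on $\F^n$. Given all $P_i$ and $v_i$, the vector $z$ is uniform subject to its sum, and that sum makes \eqref{eq:decode} equal to the item. So the block is uniform on a hyperplane determined by the item. The blocks are independent given $(m,\rho)$, and the sum of the messages is therefore a post-processing of the items.

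\underline{From items to outputs}: On the honest coordinates, $U$ is uniform and independent of $m$. On honest sign coordinates $V_j=U_j^2-\alpha^2$, and for every form $W_f=f(U)-\alpha X_f$. Thus the items are a post-processing of $(X_f)_f$.

Now fix all $s_j$ and $\gamma_j$. By \eqref{eq:identity}, this fixes every $Y_k$. For honest noise signs $j$, the pairs $(X_{f_j},X_{f'_j})$ are independent and uniform, because they are bijective images of $(\xi_j,\eta_j)$. For the other noise signs they are zero. These pairs and $Y_k$ determine $X_{F_k}$. Hence $(X_f)_f$ is a post-processing of $(Y_k)_k$. The $Y_k$ are independent, so only the probe containing $i_0$ matters.

\underline{Privacy of the output}: If $r_j^2\ne1$ for some honest noise sign of this probe, then $Y_k$ is uniform on $\F$ by \eqref{eq:identity}, whatever the rewards. Otherwise, given the data signs, $Y_k$ is a fixed injective function of $gX+B \bmod p$. Here $X$ counts the honest data signs equal to $+1$, and $B\sim\mathbf{Bin}(N',1/2)$ with $N'=(t+1)N/n\ge p^2$.

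Let $q$ be the mass function of $B\bmod p$. For $|h|<p/2$, we have
\[
|\E\, e^{2\pi\ii hB/p}|=\cos(\pi h/p)^{N'}\le e^{-\pi^2h^2N'/(2p^2)}\le e^{-4h^2}.
\]
By Fourier inversion, for every $y$,
\[
p\,q(y)\ge1-2\sum_{h\ge1}e^{-4h^2}\ge0.9,\qquad
p\,|q(y\pm g)-q(y)|\le2\omega\sum_{h\ge1}he^{-4h^2}\le0.1\,\omega.
\]
So $q(y\pm g)/q(y)\le1+\omega\le e^\eps$. Flipping the data sign of $i_0$ therefore changes each probability by a factor of at most $e^\eps$. Her reward only affects the mixture of these two cases, so the same bound holds when the reward changes.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:verify}}
\begin{proof}
The values of $Q_\kappa$ at $t$ nonzero points are independent of $\kappa$, and the adversary sees none of the honest users' values. This gives the first assertion. We condition on $\cG$ from now on.

\underline{Form of an attack}: By interpolation through $0$ and the $t$ known points, every $Q_\kappa(\zeta_u)$ is a fixed affine function of $\kappa$. By \eqref{eq:decode}, the adversary's messages therefore add to each item a fixed affine function of its key. Set $m$ and $\rho$ to zero on corrupted coordinates. The decoded items are
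\begin{align*}
U&=(\rho+\delta')+\alpha(m+\delta), & V_j&=\rho_j^2+2\alpha\rho_jm_j+e_j+\alpha e'_j,\\
X_f&=f(m)+d_f, & W_f&=f(\rho)+d'_f.
\end{align*}
Here $\delta,\delta',e_j,e'_j$ are constants, and $d_f,d'_f$ depend only on the key $r_j$ appearing in $f$, if there is one.

Let $\cE$ be the event that all of the following hold:
\begin{enumerate}
\item[(a)] $\delta_j=\delta'_j=e_j=e'_j=0$ for every honest sign coordinate $j$;
\item[(b)] $\delta_j^2=1$, $e_j=(\delta'_j)^2$ and $e'_j=2\delta_j\delta'_j$ for every corrupted sign coordinate $j$;
\item[(c)] $d_f=f(\delta)$ and $d'_f=f(\delta')$ for every form $f$.
\end{enumerate}
Conditions (a) and (b) are determined by $\cG$. Each condition in (c) involves at most one key $r_j\in\{\pm1\}$. This proves (ii), with $\Psi$ the set of noise signs for which exactly one value of $r_j$ is allowed. If no user is corrupted, all the offsets vanish, so $\cE$ is certain and $\Psi$ is empty.

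\underline{On $\cE$}: Substitution shows that all checks \eqref{eq:checks} hold. Also $X_f=f(m+\delta)$ for every $f$. The sign coordinates $s'_j$ of $m+\delta$ equal $s_j$ for honest $j$, and equal $\delta_j\in\{\pm1\}$ for corrupted $j$. Applying \eqref{eq:identity} to $m+\delta$ gives (iii). In particular $S_k\in\F_p$, and the batch is accepted.

\underline{Outside $\cE$}: Fix keys $r_j$ for which $\cE$ fails, and pick a violated condition. If it is in (b) or (c), the corresponding check asks that a fixed nonzero polynomial of degree at most two vanish at $\alpha$. This has probability at most $2/|\F|$. If it is in (a), then
\[
U_j^2-V_j-\alpha^2=\big(2\rho_j\delta'_j+(\delta'_j)^2-e_j\big)
+\alpha\big(2\rho_j\delta_j+2\delta'_j(s_j+\delta_j)-e'_j\big)
+\alpha^2\big((s_j+\delta_j)^2-1\big).
\]
When $\delta_j=\delta'_j=0$, this polynomial in $\alpha$ is nonzero because $(e_j,e'_j)\ne(0,0)$. Otherwise one of its first two coefficients is uniform, since $\rho_j$ is uniform and $p$ is odd. So it is the zero polynomial with probability at most $1/|\F|$. As $\alpha$ is independent of the coefficients, the check passes with probability at most $3/|\F|$. This proves (i).
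\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We first show that $\varphi$ can be inverted stably.

\begin{lemma}\label{lem:invert}
There is an absolute constant $c_0>0$ such that $|\varphi(\mu')-\varphi(\mu)|\ge c_0\ell\omega|\mu'-\mu|$ for all $\mu,\mu'\in[0,1]$ with $|\mu'-\mu|\le4\beta$.
\end{lemma}
\begin{proof}
Since $\cos x\ge e^{-x^2}$ on $[0,1]$ and $N\le3p^2$, the first factor in \eqref{eq:phi} has modulus at least $e^{-3\pi^2}$. The number $h=1-\mu+\mu e^{\ii\omega}$ satisfies $1\ge|h|\ge\cos(\omega/2)\ge1-\omega^2/8$. As $\ell\omega^2\le1$, we get $|h|\ge|h|^\ell\ge7/8$. Thus $|\varphi(\mu)|$ is bounded below by an absolute constant.

Next, $\varphi(\mu')/\varphi(\mu)=(1+z)^\ell$ with $z=(\mu'-\mu)(e^{\ii\omega}-1)/h$. Put $x=\ell|z|$. Since $\ell\omega\beta\le1/8$, we have $\ell\omega|\mu'-\mu|/2\le x\le4/7$. The binomial expansion gives $|(1+z)^\ell-1|\ge x-(e^x-1-x)\ge x/2$.
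\end{proof}

\begin{lemma}\label{lem:accuracy}
With probability $1-O(1/T)$, every estimate computed in an epoch of accuracy $\beta$ satisfies $|\hat\mu_a-\mu_a|\le\beta$.
\end{lemma}
\begin{proof}
For the analysis, let the last epoch run to completion with no corruption after time $T$. There are at most $T$ epochs.

\underline{Ideal outputs}: We attach an ideal output $S^\circ_k$ to each probe of each attempted batch. If the batch has at most $t$ corrupted users and $\cE$ holds, we use the formula of Lemma~\ref{lem:verify}(iii) with two changes. Each corrupted data sign is replaced by a fresh sign with the law of an honest one. Each product $r_js'_j$ with $j\in\Psi$ is replaced by a fresh uniform sign. In all other cases, we draw the $S^\circ_k$ afresh from \eqref{eq:ideal}.

Given $\cG$ and $\cE$, the keys $r_j$ with $j\notin\Psi$ are uniform and independent of the honest signs, whose law is unchanged. So in every case, given the past and whether the batch is accepted, the $S_k^\circ$ are independent with law \eqref{eq:ideal}. Consequently, given the start of an epoch, the $J$ accepted probes of each arm have i.i.d.\ ideal outputs. Apply Hoeffding's inequality to real and imaginary parts, with a union bound over at most $T^2$ pairs of an arm and an epoch. With probability $1-O(1/T)$, each average of $e^{2\pi\ii S^\circ/p}$ is within $O(\sqrt{L/J})$ of $\varphi(\mu_a)$.

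\underline{Distance to the real outputs}: By Lemma~\ref{lem:verify}(i), except with probability $3T/|\F|\le3/T$, the event $\cE$ holds in every accepted batch with at most $t$ corrupted users.

For a batch with at most $t$ corrupted users, put $\psi=|\Psi|\mathbf 1_{\cE}$. For other batches, put $\psi=0$. In the first case $\mathbb P[\cE\mid\cG]\le2^{-|\Psi|}$, so $\E[2^\psi\mid\cG]\le2$. Also $\psi=0$ if no user is corrupted, and at most $C$ batches contain a corrupted user. Iterating conditional expectations gives $\E\,2^{\sum\psi}\le2^C$, where the sum is over all batches. By Markov's inequality, $\sum\psi\le C+\log_2T$ except with probability $1/T$.

Replacing one sign changes $e^{2\pi\ii S/p}$ by at most $\omega$. A batch with $k>n/2$ corrupted users has fewer than $2k/\ell$ probes, and each changes by at most $2$. On the events above, we conclude that
\[
|\bar Z_a-\varphi(\mu_a)|\le O\big(\sqrt{L/J}\big)+\frac{\omega(2C+\log_2T)+4C/\ell}{J}\le\frac{c_0}{2}\ell\omega\beta .
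\]
The last step uses the definition of $J$ with $c_1$ large, together with $\omega\le1$ and $\ell\omega\beta\le1$. If the previous estimate was within $2\beta$ of $\mu_a$, then $\mu_a$ lies in the search interval. Hence $|\varphi(\hat\mu_a)-\varphi(\mu_a)|\le c_0\ell\omega\beta$, and Lemma~\ref{lem:invert} gives $|\hat\mu_a-\mu_a|\le\beta$.

\underline{Epochs with $\beta>\beta_*$}: An honest report has mean $(2\mu_a-1)\tanh(\eps/2)$, and $\tanh(\eps/2)\ge\eps/3$. Let $J'$ be the number of users per arm. Apply Hoeffding's inequality to the reports they would send if honest, at most $C$ of which are altered. With the same union bound, the error is $O\big((\sqrt{L/J'}+C/J')/\eps\big)$, which is at most $\beta$ for large $c_1$. Induction over the epochs completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\underline{Privacy}: A batch in an epoch with $\beta>\beta_*$ is one randomized response, which is $\eps$-DP. Every other batch has $t\ge H$, and Lemma~\ref{lem:privacy} applies.

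\underline{Regret}: The failure event of Lemma~\ref{lem:accuracy} contributes $O(1)$. Outside it, an optimal arm is never removed, and an arm that survives an epoch has $\Delta_a\le4\beta$. So every arm pulled in an epoch of accuracy $\beta$ has $\Delta_a\le8\beta$. We split the pulls into three groups.

\textbf{Group 1: probes in batches that are not rejected.} An active arm gets at most $\ell J$ such pulls in an epoch. We have $1/\omega=O(1/\eps+\sqrt\ell+\ell\beta)$ and $\min\{w/\beta,\eps^{-2}\}\le\ell\le3w/\beta$. Therefore
\[
\beta\ell J=O\Big(\frac{L}{\ell\omega^2\beta}+C+\frac{C}{\ell\omega}\Big)=O\Big(\frac L\beta+M\Big),
\qquad M:=Lw+C+\frac{L/\eps^2+C/\eps}{w}.
\]
Summing geometric series over $\beta\ge\Delta_a/8$, a suboptimal arm gets $N_a=O(L/\Delta_a^2+M/\Delta_a)$ such pulls. This implies both $\Delta_aN_a=O(L/\Delta_a+M)$ and $\Delta_aN_a=O(\sqrt{LN_a}+M)$. Since $\sum_aN_a\le T$, the group contributes
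\[
O\Big(\min\Big\{\sum\nolimits_{a:\Delta_a>0}L/\Delta_a,\ \sqrt{KTL}\Big\}+KM\Big).
\]

\textbf{Group 2: rejected batches and spare users.} If $\ell\ge2H+1$, then $n=\ell$. Otherwise $1\le\ell\le2H$ and $n\le2H+1+2\ell$. In both cases $n\le\ell+5H$. At most $C$ batches are rejected, and each costs at most $8\beta n\le24w+40H\beta_*$. Outside rejected batches, an epoch has at most $5H$ spare users, and over all epochs they cost $O(H\beta_*)$. The whole group also costs at most $8\beta_*T$. Its contribution is therefore
\[
O(Cw+\beta_*D)=O\big(Cw+\min\{D,\Lambda\}\big).
\]

\textbf{Group 3: epochs with $\beta>\beta_*$.} These exist only if $\beta_*=\Lambda/D<1$. If $\beta$ is the accuracy of the last such epoch in which arm $a$ is active, the arm gets $O(L/(\eps\beta)^2+C/(\eps\beta))$ pulls in this group. Since $\Delta_a\le8\beta$ and $\Lambda^2\ge KDL/\eps^2$, the contribution is
\[
O\Big(\frac{KL}{\eps^2\beta_*}+\frac{KC}{\eps}\Big)=O(\Lambda)=O\big(\min\{D,\Lambda\}\big).
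\]

Finally, the choice of $w$ gives
\[
KM+Cw=KC+2\sqrt{(KL+C)\Big(\frac{KL}{\eps^2}+\frac{KC}{\eps}\Big)}
=O\Big(\frac{KL}\eps+KC+\frac{\sqrt{KCL}}{\eps}+C\sqrt{\frac K\eps}\Big),
\]
where we used $2K\sqrt{LC/\eps}\le KL/\eps+KC$. Adding the three groups proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
\underline{Reduction to testing}: Fix an integer $\tau\in[1,T]$, a threshold $\theta\in\{0,1,\dots,\infty\}$ and a gap $\Delta\in(0,1/4]$. We consider only batches that end by time $\tau$. Call such a batch \emph{large} if it has more than $\theta$ users, and \emph{small} otherwise. The adversary erases every large batch by making one user send a uniform group element. This takes at most $\tau/(\theta+1)$ corruptions.

The \emph{transcript} consists of the server's coins and the sums of these batches. It determines the number $N_a$ of pulls of each arm $a$ among the first $\tau$ users. Let $P_0$ be its law when all arms are $\mathbf{Ber}(1/2)$ and the adversary only erases large batches. Choose $a$ with $\E_0N_a\le\tau/K$. By Markov's inequality, $P_0[N_a<3\tau/4]\ge1/3$.

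In the hard instance, arm $a$ is $\mathbf{Ber}(1/2+\Delta)$ and the other arms are unchanged. Suppose that an adversary with budget $C$ makes the law $P$ of the transcript on this instance satisfy $\mathrm{TV}(P_0,P)\le1/6$. Then $P[N_a<3\tau/4]\ge1/6$, so
\begin{equation}\label{eq:lb}
\E[\Reg(T)]\ge\Delta\tau/24 .
\end{equation}

\underline{One small batch}: Fix the seeds of a small batch in which $k\le\theta$ users pull arm $a$. Let $M_0$ and $M_1$ be the laws of its honest sum on the two instances. We use three facts.
\begin{enumerate}
\item[(F1)] By data processing, $\KL(M_0\|M_1)\le-\frac k2\log(1-4\Delta^2)\le4\Delta^2k$.
\item[(F2)] By group privacy, $e^{-\eps k}M_1\le M_0\le e^{\eps k}M_1$. Hence $\KL(M_0\|M_1)\le\eps k$. If $\eps k\le1$, then also $\KL\le\chi^2\le(e^{\eps k}-1)^2\le3\eps^2k^2$. So in all cases $\KL(M_0\|M_1)\le3\eps^2k^2\le3\eps^2\theta k$.
\item[(F3)] If $\theta\le H+1$, each message is $\eps$-DP by itself, because $\cC$ may contain all other users of the batch. For a user pulling $a$, let $R_0,R_1$ be the laws of her message for rewards $0,1$. Let $M'_0,M'_1$ be their mixtures on the two instances. Then $M'_0\ge e^{-\eps}M'_1$ and $|M'_0-M'_1|=\Delta|R_1-R_0|\le\Delta(e^\eps-1)M'_1$. Thus $\KL(M'_0\|M'_1)\le3\eps^2\Delta^2$, and $\KL(M_0\|M_1)\le3\eps^2\Delta^2k$.
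\end{enumerate}

\underline{Erasure attacks}: Here the adversary does nothing to small batches. Suppose that $\KL(M_0\|M_1)\le\sigma k$ for all of them. Erased batches have uniform sums on both instances, so the chain rule gives $\KL(P_0\|P)\le\sigma\E_0N_a\le\sigma\tau/K$. By Pinsker's inequality, \eqref{eq:lb} holds if
\begin{equation}\label{eq:erase}
\sigma\tau/K\le1/18\qquad\text{and}\qquad\tau/(\theta+1)<C+1 .
\end{equation}

\underline{Disguise attacks}: Here $C\ge1$, and the adversary also makes each small batch of the hard instance have law exactly $M_0$. It has three ways to do so, each with expected cost at most $\sigma k$.
\begin{itemize}
\item With $\sigma=1$: corrupt the $k$ users who pull $a$, and run their randomizers on fresh $\mathbf{Ber}(1/2)$ rewards.
\item With $\sigma=\eps\theta$: by (F2), $M_0=e^{-\eps k}M_1+(1-e^{-\eps k})M_2$ for some law $M_2$. With probability $1-e^{-\eps k}\le\eps k$, corrupt the whole batch and make its sum a sample of $M_2$. This probability does not depend on the seeds, and the adversary learns the seeds before it has to compute $M_2$.
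\item With $\sigma=\eps$, if $\theta\le H+1$: by (F3), apply the same decomposition to each user who pulls $a$, corrupting her with probability $1-e^{-\eps}$. This is a version of the attack in \cite{CSU21}.
\end{itemize}
With an unlimited budget, the transcript would have law $P_0$, and the expected number of corruptions spent on disguises would be at most $\sigma\tau/K$. Suppose that
\begin{equation}\label{eq:disguise}
\sigma\tau/K\le C/12\qquad\text{and}\qquad\tau/(\theta+1)\le C/2 .
\end{equation}
By Markov's inequality, the total number of corruptions exceeds $C$ with probability at most $1/6$. An adversary that stops just before exceeding its budget therefore achieves $\mathrm{TV}(P_0,P)\le1/6$, and \eqref{eq:lb} holds.

\underline{Choice of parameters}: Let $c=1/18$. In each row below, $\tau$ is the listed value, capped at $T$ and rounded down. A row whose term is zero is not needed.
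\begin{center}\small
\begin{tabular}{llllll}
\toprule
Term & Attack & $\tau$ & $\theta$ & $\Delta$ & $\sigma$\\
\midrule
$\sqrt{KT}$ & erasure & $T$ & $\infty$ & $c\sqrt{K/T}$ & $4\Delta^2$\\
$K/\eps$ & erasure & $cK/\eps$ & $\infty$ & $1/4$ & $\eps$\\
$\sqrt{KC}/\eps$ & erasure & $c\sqrt{KC}/\eps$ & $\lfloor2\tau/C\rfloor$ & $1/4$ & $3\eps^2\theta$\\
$\min\{D,\sqrt{KD}/\eps\}$ & erasure & $D$ & $H+1$ & $c\min\{1,\sqrt{K/D}/\eps\}$ & $3\eps^2\Delta^2$\\
$KC$ & disguise & $cKC$ & $\infty$ & $1/4$ & $1$\\
$C\sqrt{K/\eps}$ & disguise & $cC\sqrt{K/\eps}$ & $\lfloor2\tau/C\rfloor$ & $1/4$ & $\eps\theta$\\
$\min\{D,KC/\eps\}$ & disguise & $c\min\{D,KC/\eps\}$ & $H+1$ & $1/4$ & $\eps$\\
\bottomrule
\end{tabular}
\end{center}
Substitution, with $D\le(C+1)H$, verifies \eqref{eq:erase} in the first four rows and \eqref{eq:disguise} in the last three. If $\tau$ rounds to zero, the term is less than $18$ and is covered by the first row. Otherwise $\Delta\tau$ is at least a constant times the minimum of $T$ and the term. The seven terms sum to at least $\sqrt{KT}+\Gamma(1)$. Applying \eqref{eq:lb} to the row with the largest term proves the theorem.
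\end{proof}

\end{document}
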